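# A SHORT PROOF OF THE EXACT MINIMAX CONSTANT FOR MONOTONE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

> Let $G$ be the part of the unit square under a nondecreasing function, and suppose that $G$ contains strips of a fixed width along the right and lower sides. Korostelev, Simar and Tsybakov (1995) proved that the minimax Hausdorff error of estimating $G$ from $n$ independent uniform points is asymptotically $((\log n)/(2\pi n))^{1/2}$, for continuous nondecreasing losses of polynomial growth. We derive their theorem from two elementary finite-sample inequalities. One is a pigeonhole bound, and the other is a union bound over equally spaced vertical lines. The argument also gives the exact constant in every dimension and, in the plane, for densities proportional on $G$ to a known continuous positive function.

*Key words and phrases.* Monotone boundary, free disposal hull, Hausdorff distance, minimax risk, exact constant.

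## 1. Introduction

Suppose that $\mathscr X=(X_1,\dots,X_n)$ consists of independent points, uniform on an unknown closed subset $G$ of the square $K=[0,1]^2$. For $v\in K$ write

$$\mathrm{SE}(v)=\{x\in K:\ x_1\ge v_1,\ x_2\le v_2\}.$$

Call a subset of $K$ *monotone* if it contains $\mathrm{SE}(v)$ whenever it contains $v$. We assume that $G$ is monotone and contains strips of width $\Delta$ along the right and lower sides of $K$. The smallest monotone set containing the sample is the *free disposal hull* of Deprins, Simar and Tulkens (1984),

$$F_n=\bigcup_{i=1}^n\mathrm{SE}(X_i).$$

Korostelev, Simar and Tsybakov (1995), cited below as KST, found the exact asymptotic minimax risk of this problem in the Hausdorff metric, and showed that a neighbourhood of $F_n$ attains it. We give a shorter, self-contained proof, for the same sets and the same loss functions.

For the upper bound, KST regard the boundary of $G$ as a curve of finite length and place a net on it. At each net point they define $\sqrt n$ radii implicitly, through the areas of the intersections of balls with $G$. They then estimate these radii and sum the loss over $\sqrt n$ ranges of the error. None of these steps is needed. The distance to a monotone set can only decrease towards the southeast, so it suffices to examine the highest points of $G$ on equally spaced vertical lines, with the same quarter disc at each. This gives one tail inequality, which we use at two levels.

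For the lower bound, KST argue by contradiction. They single out a null hypothesis, represent the alternatives as conditional distributions, and adjust the hypotheses to a prescribed area. We use only that one of $M$ disjoint subsets of a set has at most $1/M$ of its volume. Any radius and any number of steps that fit in the square are allowed, so nothing has to be adjusted.

The theorem is stated in Section 2 and proved in Sections 3 and 4. The remaining sections are not needed for its proof. Section 5 deduces the risk of $F_n$ itself, without the urn asymptotics used by KST. Section 6 treats higher dimensions, where KST state the result without a separate proof, and nonuniform densities, where they obtain the rate but not the constant.

We know of no earlier proof of the theorem other than that of KST, and ours keeps several of their ideas: the estimator, the staircase with a quarter disc removed, the disjointness of the events of successful estimation, and the use of a union bound along the boundary. The pigeonhole step is an instance of the standard formula for the Bayes error in multiple testing; see Guntuboyina (2011), equation (3), or Baraud (2018). Discretizing only the argument of a monotone function is a familiar bracketing device. In related work, Daouia, Florens and Simar (2010) study the free disposal hull by extreme value methods, and Penrose (2021) finds sharp constants for the Hausdorff distance between a sample and a fixed smooth or polytopal support. Korostelev and Tsybakov (1993) give a general account of minimax set estimation.

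## 2. Definitions and the main result

Let $\rho(x,A)$ be the Euclidean distance from $x$ to $A$, and let $\mathrm{mes}$ be Lebesgue measure. The Hausdorff distance between nonempty closed subsets of $K$ is

$$d(A,B)=\max\Big\{\max_{x\in A}\rho(x,B),\ \max_{x\in B}\rho(x,A)\Big\}.$$

If $F$ is nonempty and monotone, then

$$\rho(x,F)\le\rho(u,F)\qquad\text{for all } u\in K,\ x\in\mathrm{SE}(u). \tag{1}$$

Indeed, for $y\in F$ the point $y'=(\max(x_1,y_1),\min(x_2,y_2))$ lies in $F$, and $|x_i-y_i'|\le|u_i-y_i|$ for $i=1,2$.

For $u,z\in K$ and $t>0$ put

$$W(u,t)=\{x\in\mathrm{SE}(u):|x-u|<t\},\qquad L(z)=\{x\in K:\ x_1\ge z_1\ \text{or}\ x_2\le z_2\}.$$

Fix $0<\Delta<1$, and let $\mathscr G$ be the class of closed monotone sets containing $L(1-\Delta,\Delta)$.

An *estimator* $\hat G_n$ is a measurable function of $\mathscr X$ whose values are nonempty closed subsets of $K$. A *loss function* is a continuous nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(t)\le\overline w(1+t^\alpha)$ for some $\overline w,\alpha>0$. For $n\ge3$ set

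$$\psi_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad \gamma=\frac1{\sqrt{2\pi}},\qquad R(G,\hat G_n)=E_G\,w\big(\psi_n^{-1}d(G,\hat G_n)\big).$$

Finally, let $F_n^r=\{x\in K:\rho(x,F_n)\le r\}$ and $G_n^*=F_n^{\gamma\psi_n}$.

**THEOREM 1** (KST). *For every loss function $w$,*

$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)=\lim_{n\to\infty}\sup_{G\in\mathscr G}R(G,G_n^*)=w(\gamma). \tag{2}$$

The theorem follows from the two inequalities

$$\liminf_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)\ge w(\gamma), \tag{3}$$

$$\limsup_{n\to\infty}\sup_{G\in\mathscr G}R(G,G_n^*)\le w(\gamma). \tag{4}$$

**REMARK 1.** KST describe their sets as closures of regions under nondecreasing functions. This gives the same class $\mathscr G$. Such a region is monotone, and so is its closure, by (1). Conversely, $G\in\mathscr G$ is the region under the nondecreasing function $g(x_1)=\max\{x_2:(x_1,x_2)\in G\}$.

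**REMARK 2.** KST assign distance zero to any pair of sets one of which is empty. Read literally, this would give the empty estimator zero risk. Their use of the triangle inequality presupposes nonempty estimators, and we have made this explicit.

## 3. The lower bound

**LEMMA 1.** *Let $t>0$ and let $M$ be a positive integer with $Mt\le1-\Delta$. For every estimator $\hat G_n$ there is $G\in\mathscr G$ such that*

$$P_G\{d(G,\hat G_n)<t/2\}\le\frac1M\exp\Big(\frac{\pi nt^2/4}{1-M^2t^2}\Big). \tag{5}$$

**PROOF.** Take $z=(Mt,1-Mt)$ and define, for $l=1,\dots,M$,

$$U_l=\big(z_1-(M+1-l)t,\ z_2+lt\big),\qquad S=L(z)\cup\bigcup_{k=1}^M\mathrm{SE}(U_k),\qquad G_l=\{x\in S:|x-U_l|\ge t\}. \tag{6}$$

Every point of $L(z)$, and every point of $\mathrm{SE}(U_k)$ with $k\ne l$, differs from $U_l$ by at least $t$ in some coordinate. So $G_l$ is the union of these sets and of the monotone set $\mathrm{SE}(U_l)\setminus W(U_l,t)$. It follows that

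$$G_l\in\mathscr G,\qquad \mathrm{mes}(G_l)\ge \mathrm{mes}(L(z))=1-M^2t^2,\qquad \mathrm{mes}(S\setminus G_l)\le\pi t^2/4.$$

Also $d(G_k,G_l)\ge t$ for $k\ne l$, because $U_l\in G_k$.

By the triangle inequality, the $M$ sets $\{\mathscr X\in S^n:d(G_l,\hat G_n)<t/2\}$ are disjoint. One of them therefore has volume at most $\mathrm{mes}(S)^n/M$. For the corresponding $l$, the law $P_{G_l}$ is concentrated on $S^n$ and has density at most $\mathrm{mes}(G_l)^{-n}$. Hence

$$P_{G_l}\{d(G_l,\hat G_n)<t/2\}\le\frac1M\Big(\frac{\mathrm{mes}(S)}{\mathrm{mes}(G_l)}\Big)^n\le\frac1M\Big(1+\frac{\pi t^2/4}{1-M^2t^2}\Big)^n.\qquad\square$$

**PROOF OF (3).** Fix $0<c<\gamma$ and choose $\beta$ with $\pi c^2<\beta<1/2$. Take $t=2c\psi_n$ and $M=\lceil n^\beta\rceil$. Then $Mt\to0$, and the right side of (5) is $n^{\pi c^2-\beta+o(1)}\to0$. Thus

$$\inf_{\hat G_n}\sup_{G\in\mathscr G}P_G\{d(G,\hat G_n)\ge c\psi_n\}\to1. \tag{7}$$

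The left side of (3) is therefore at least $w(c)$. Let $c\uparrow\gamma$. $\square$

## 4. An efficient estimator

Since $G$ is monotone, $F_n\subseteq G$ almost surely.

**LEMMA 2.** *Let $0<t\le\Delta$ and let $m$ be a positive integer. For every $G\in\mathscr G$,*

$$P_G\{d(G,F_n)>t+1/m\}\le m\exp(-\pi nt^2/4). \tag{8}$$

**PROOF.** For $j=1,\dots,m$ let $u_j$ be the highest point of $G$ on the line $x_1=j(1-\Delta)/m$. Its abscissa is at most $1-\Delta$ and its ordinate is at least $\Delta$. So $W(u_j,t)$ is a full quarter disc, of area $\pi t^2/4$, contained in $G$. As $\mathrm{mes}(G)\le1$, the probability that one of these $m$ sets contains no observation is at most $m(1-\pi t^2/4)^n\le m\exp(-\pi nt^2/4)$.

Suppose that each contains an observation. By (1), every $\mathrm{SE}(u_j)$ then lies within distance $t$ of $F_n$. A point $x\in G$ with $x_1\le1-\Delta$ enters some $\mathrm{SE}(u_j)$ when it is moved right to the next line, a move of at most $1/m$. All other points of $G$ already lie in $\mathrm{SE}(u_m)$, since $u_m=(1-\Delta,1)$. Hence $d(G,F_n)\le t+1/m$. $\square$

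**PROOF OF (4).** For fixed $a>0$, take $m=\lceil\sqrt n\rceil$ and $t=a\psi_n-1/m=(a+o(1))\psi_n$ in Lemma 2. This gives

$$\sup_{G\in\mathscr G}P_G\{d(G,F_n)>a\psi_n\}\le n^{1/2-\pi a^2/4+o(1)}. \tag{9}$$

Next, for every $r>0$,

$$d(G,F_n^r)\le\max\{r,\ d(G,F_n)-r\}. \tag{10}$$

Indeed, each point of $F_n^r$ is within $r$ of $F_n\subseteq G$. In the other direction, the segment from $x\in G$ to a nearest point of $F_n$ stays in $K$, and its points within $r$ of that endpoint belong to $F_n^r$.

Put $Z=\psi_n^{-1}d(G,G_n^*)$, so that $Z\le\sqrt{2n}$. By (9) and (10), for each fixed $c>\gamma$,

$$\sup_{G\in\mathscr G}P_G\{Z>c\}\le n^{-h(c)+o(1)},\qquad h(c)=\frac{\pi(c+\gamma)^2}{4}-\frac12>0.$$

Choose $b>c$ with $h(b)>\alpha/2$. Then

$$E_G\,w(Z)\le w(c)+w(b)\,P_G\{Z>c\}+w(\sqrt{2n})\,P_G\{Z>b\}. \tag{11}$$

Since $w(\sqrt{2n})=O(n^{\alpha/2})$, the last two terms tend to zero uniformly in $G$. Letting $c\downarrow\gamma$ proves (4), and with it Theorem 1. $\square$

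## 5. Relative efficiency of the free disposal hull

KST also show that the constant for $F_n$ is twice the optimal one. No new construction is needed for this: if $F_n$ did better, a neighbourhood of it would violate (7).

**THEOREM 2** (KST). *For every loss function $w$,*

$$\lim_{n\to\infty}\sup_{G\in\mathscr G}R(G,F_n)=w(2\gamma).$$

**PROOF.** The exponent $1/2-\pi a^2/4$ in (9) is negative for $a>2\gamma$ and tends to $-\infty$ as $a$ grows. So (11), applied to $Z=\psi_n^{-1}d(G,F_n)$ with $c>2\gamma$ and $b$ large, bounds the upper limit by $w(2\gamma)$.

Now let $0<c'<c<\gamma$. By (10), the event $d(G,F_n^{c'\psi_n})\ge c\psi_n$ implies $d(G,F_n)\ge(c+c')\psi_n$. By (7), the lower limit is at least $w(c+c')$. Let $c',c\uparrow\gamma$. $\square$

## 6. Extensions

*Higher dimensions.* Let $s\ge1$, $p=s+1$ and $K=[0,1]^p$. After reflecting the last coordinate, the role of $\mathrm{SE}(v)$ is played by

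$$O(v)=\{x\in K:x_i\ge v_i\text{ for all }i\}.$$

Define monotone sets, $F_n$ and $F_n^r$ accordingly. Let $\mathscr G_s$ be the class of closed monotone sets containing $\{x\in K:\max_i x_i\ge1-\Delta\}$. The observations are still uniform on $G$. Write $\omega$ for the volume of the unit ball in $\mathbb R^p$, and in this part use $\psi_n=((\log n)/n)^{1/p}$.

**THEOREM 3** (KST). *For every loss function $w$, the minimax risk over $\mathscr G_s$ tends to $w(d_s)$, where $d_s=(s/(p\omega))^{1/p}$. The maximal risk of $F_n^{d_s\psi_n}$ has the same limit.*

**PROOF.** A quarter disc is now replaced by one orthant of a ball of radius $t$, of volume $\omega(t/2)^p$. Inequalities (1) and (10) hold with the same proofs.

In Lemma 1, replace $L(z)$ by $\{x\in K:\max_i x_i\ge Mt\}$. As corners $U_l$ take the points $tk$, where $k$ has nonnegative integer coordinates with sum $M-1$. There are $\binom{M+s-1}{s}\ge M^s/s!$ of them. For distinct corners $U$ and $V$, some coordinate of $V$ exceeds that of $U$ by at least $t$. The proof of Lemma 1 therefore applies, and the right side of (5) becomes

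$$s!\,M^{-s}\exp\Big(\frac{n\omega(t/2)^p}{1-(Mt)^p}\Big).$$

For $0<c<d_s$, take $t=2c\psi_n$ and $M=\lceil n^\beta\rceil$ with $\omega c^p/s<\beta<1/p$. The bound tends to zero, which gives (7) and the lower bound.

In Lemma 2, use the $m^s$ lines whose first $s$ coordinates belong to $\{j(1-\Delta)/m:1\le j\le m\}$. On each line take the point $u$ of $G$ with the smallest last coordinate. All coordinates of $u$ are at most $1-\Delta$, so $G$ contains the full orthant of the ball of radius $t\le\Delta$ at $u$.

Given $x\in G$, lower to $1-\Delta$ those of its first $s$ coordinates that exceed this value. The point stays in $G$, and by (1) its distance to $F_n$ does not decrease. Raising these $s$ coordinates to the grid then moves it by at most $\sqrt s/m$ into some $O(u)$. Hence

$$P_G\{d(G,F_n)>t+\sqrt s/m\}\le m^s\exp\big(-n\omega(t/2)^p\big).$$

With $m=\lceil n^{1/p}\rceil$, the proof of (4) applies with $h(c)=\omega((c+d_s)/2)^p-s/p$, which is positive for $c>d_s$, and with $\sqrt p\,n^{1/p}$ in place of $\sqrt{2n}$. $\square$

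*Nonuniform densities.* Return to the plane and to the notation of Section 2. Let $Q$ be a known continuous, strictly positive function on $K$, and put $\mu(A)=\int_AQ(x)\,dx$. Suppose that the observations are independent with density $Q/\mu(G)$ on $G$. Define

$$\kappa=\max\Big\{\frac{\mu(L(z))}{Q(z)}:\ 0\le z_1\le1-\Delta,\ \ \Delta\le z_2\le1\Big\},\qquad \gamma_Q=\sqrt{\frac{\kappa}{2\pi}}.$$

For constant $Q$ we have $\kappa=1$. In general $\kappa$ depends on both $Q$ and $\Delta$.

**THEOREM 4.** *In this model, for every loss function $w$, the minimax risk over $\mathscr G$ tends to $w(\gamma_Q)$. The maximal risk of $F_n^{\gamma_Q\psi_n}$ has the same limit.*

**PROOF.** Let $0<c<\gamma_Q$. By continuity there is a point $z$ with $0<z_1\le1-\Delta$ and $\Delta\le z_2<1$ such that

$$\theta:=\pi c^2Q(z)/\mu(L(z))<1/2.$$

Use this $z$ in (6), with $t=2c\psi_n$, $M=\lceil n^\beta\rceil$ and $\theta<\beta<1/2$. Since $Mt\to0$, the corners lie in $K$ for large $n$, and the removed quarter discs shrink uniformly to $z$. As before, the sets $G_l$ belong to $\mathscr G$, contain $L(z)$ and are at mutual distances at least $t$. Uniformly in $l$,

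$$\mu(S)/\mu(G_l)\le1+(\theta+o(1))\psi_n^2.$$

The pigeonhole step, with $\mu^{\otimes n}$ in place of volume, bounds one of the success probabilities by $n^{\theta-\beta+o(1)}\to0$. This gives (7) and the lower bound.

For the upper bound, consider the points $u_j$ of Lemma 2. A point of $G$ strictly above and to the left of $u_j$ would, by monotonicity, contradict the choice of $u_j$. Thus $G\subseteq L(u_j)$. Since $Q$ is uniformly continuous and bounded away from zero, as $t\to0$ we have, uniformly in $G$, $m$ and $j$,

$$P_G\{X_1\in W(u_j,t)\}\ge(1+o(1))\frac{Q(u_j)}{\mu(L(u_j))}\,\frac{\pi t^2}{4}\ge(1+o(1))\frac{\pi t^2}{4\kappa}.$$

So (9) holds with $\pi a^2/(4\kappa)$ in place of $\pi a^2/4$. The proof of (4) now applies with $h(c)=\pi(c+\gamma_Q)^2/(4\kappa)-1/2$, which is positive for $c>\gamma_Q$. $\square$
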